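# Near-Optimal Clustering and Factorization of Boolean Tensors of Any Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A Boolean tensor clustering partitions the slices of a binary tensor and represents each part by a centroid of low Boolean rank. Metzler and Miettinen gave a PTAS and a 0.828-approximation for its basic step, finding the rank-1 binary matrix most similar to a given matrix. Later approximation schemes bound the error instead of the similarity, but they apply to matrices and take time at least proportional to the number of cells. We give a randomized $(1+\varepsilon)$-approximation for the error of the entire clustering, for any fixed number $k$ of clusters and any fixed Boolean rank $r$ of the centroids. It runs in time $N(\log N)^{O_{k,r,\varepsilon}(1)}$, where $N$ is the size of the sparse representation of the tensor, even when the order of the tensor is part of the input. The dependence on $k$ is singly exponential. The same guarantee follows for Boolean CP decompositions of any order and for Boolean Tucker3 decompositions.

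## 1 Introduction

A relation with $d$ attributes is a binary $d$-way tensor, and a Boolean decomposition summarizes it as a union of a few Cartesian products. Metzler and Miettinen (2015) studied decompositions in which one mode is partitioned. This turns the task into a clustering problem whose centroids are rank-1 binary matrices. For the problem of finding one such centroid, they showed that the number of agreements with the data can be approximated within $1-\varepsilon$ in polynomial time, and within $0.828$ by a fast algorithm.

These guarantees concern one centroid, of rank 1, with two modes. They also say little about sparse data, where the all-zero tensor already agrees with almost every cell. Ban et al. (2019) and Fomin et al. (2020) obtained a stronger guarantee for matrices: at any fixed rank, the number of *errors* can be approximated within $1+\varepsilon$, in time linear or almost linear in the number of cells.

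Can the error be approximated equally well for tensors? Can the time depend on the number of ones instead of the number of cells, and can the number of modes be arbitrary? We show that all three are possible at once. Theorem 1 gives a $(1+\varepsilon)$-approximation for clustering with $k$ centroids of Boolean rank $r$, in near-linear time for fixed $k$, $r$, and $\varepsilon$. For rank-1 centroids the time is $2^{(k/\varepsilon)^{O(1)}}N^{1+o(1)}$ at every order. The PTAS of Metzler and Miettinen follows from the case of a single matrix with $k=r=1$.

The algorithm (Section 4.1) repeatedly improves a current solution. The set of cells on which two solutions differ has small nuclear norm, whatever the order (Section 4.2). The current errors can therefore be replaced by a few rank-1 tensors (Section 4.3), against which we optimize by dynamic programming (Sections 4.4 and 4.5). We discuss earlier work and the origins of our tools in Section 5.

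## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\log$ has base 2. The *cells* of a $d$-way tensor are the elements of $\Omega=[n_1]\times\dots\times[n_d]$. We identify a binary tensor with the set of cells where it equals 1. Thus $|\mathcal X|$ counts its ones, and $\triangle$ is the element-wise exclusive or. The input $\mathcal X$ is given as a list of its ones, and its *size* is
$$N=d|\mathcal X|+\sum_{t=1}^d n_t .$$
We assume $d\ge2$ and $\mathcal X\neq\emptyset$, so $N\ge4$.

The outer product is denoted by $\boxtimes$, with each factor placed in its own modes. An outer product of binary vectors is a *box*, and the supports of the vectors are its *sides*. A binary tensor has *Boolean rank* at most $r$ if it is a union of $r$ boxes.

Our algorithm also uses complex tensors, with inner product $\langle\mathcal Y,\mathcal Z\rangle=\sum_x\mathcal Y(x)\overline{\mathcal Z(x)}$ and Frobenius norm $\|\cdot\|$. A *unit rank-1 tensor* is an outer product of unit vectors. The *spectral norm* $\|\mathcal Y\|_{\rm sp}$ is the maximum of $|\langle\mathcal Y,\mathcal P\rangle|$ over unit rank-1 tensors $\mathcal P$. The *nuclear norm* $\|\mathcal Z\|_*$ is the least $\sum_m|c_m|$ such that $\mathcal Z=\sum_mc_m\mathcal P_m$ with unit rank-1 tensors $\mathcal P_m$. The definitions give
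$$|\langle\mathcal Y,\mathcal Z\rangle|\le\|\mathcal Y\|_{\rm sp}\|\mathcal Z\|_*\quad\text{and}\quad\|\mathcal Y\boxtimes\mathcal Z\|_*\le\|\mathcal Y\|_*\|\mathcal Z\|_* .$$

As is usual in randomized numerical linear algebra, running times count operations on real numbers and random draws at unit cost.

## 3 Problem Definitions

### 3.1 Clustering with Low-Rank Centroids

We cluster the last mode and allow the centroids to have any prescribed rank.

**Problem 1** ($\mathrm{BCPC}_r$). Given a binary $d$-way tensor $\mathcal X$ and positive integers $k$ and $r$, find a *solution* $S$, consisting of a partition of $[n_d]$ into possibly empty clusters $C_1,\dots,C_k$ and the sides of boxes $B_{js}\subseteq[n_1]\times\dots\times[n_{d-1}]$ for $j\in[k]$, $s\in[r]$, that minimizes
$$\operatorname{err}(S)=|\mathcal X\,\triangle\,[[S]]|,\qquad\text{where}\quad[[S]]=\bigcup_{j=1}^k\bigcup_{s=1}^rB_{js}\times C_j .$$

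We denote the minimum by $\mathrm{OPT}$. The sides in a mode $t<d$ are the columns of a binary $n_t$-by-$kr$ factor matrix, and the partition is a cluster assignment matrix. A solution thus chooses one *row* for every index of every mode.

For $d=3$ and $r=1$, this is the Boolean CP clustering (BCPC) problem of Metzler and Miettinen (2015), who proposed higher-rank centroids as future work. For $k=n_d=1$, it is the rank-$r$ Boolean CP decomposition of a $(d-1)$-way tensor. That case includes Boolean matrix factorization and the binary rank-1 decomposition.

### 3.2 Error vs. Similarity

The *similarity* of $S$ is $|\Omega|-\operatorname{err}(S)$. Both $\emptyset$ and $\Omega$ are of the form $[[S]]$, so $\mathrm{OPT}\le|\mathcal X|$ and $\mathrm{OPT}\le|\Omega|/2$. If $\operatorname{err}(S)\le(1+\varepsilon)\mathrm{OPT}$, then
$$|\Omega|-\operatorname{err}(S)\ge(|\Omega|-\mathrm{OPT})-\varepsilon\,\mathrm{OPT}\ge(1-\varepsilon)(|\Omega|-\mathrm{OPT}).$$
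A guarantee on the error therefore gives one on the similarity. The converse fails: if $\mathcal X$ is a box of density below $\varepsilon$, the empty tensor is within $1-\varepsilon$ in similarity and within no finite factor in error. We work with the error from now on.

## 4 Solving the $\mathrm{BCPC}_r$

Our main result is the following.

**Theorem 1.** *There is a randomized algorithm that, given $\mathcal X$, $k$, $r$, and $\varepsilon\in(0,1]$, returns with probability at least $1-1/N$ a solution $S$ with*
$$\operatorname{err}(S)\le(1+\varepsilon)\,\mathrm{OPT}.$$
*Its running time is $O(N(\log N)^g)$, where $g=(kh^r/\varepsilon)^{O(1)}$ and $h=\min\{d,2r\}$. All hidden constants are absolute.*

Since $(\log N)^g\le2^{g^2+(\log\log N)^2}$, the time is also bounded by
$$2^{(k(2r)^r/\varepsilon)^{O(1)}}\,N^{1+o(1)}$$
at every order. For bounded order, $(2r)^r$ can be replaced by $2^r$.

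### 4.1 The Algorithm

Call a solution *tidy* if each of its boxes either has all sides empty or has between $1$ and $N$ cells. Any solution with error at most $|\mathcal X|$ can be made tidy without changing $[[S]]$. To do so, clear all sides of every box that is empty or belongs to an empty cluster. The other boxes have at most $|[[S]]|\le2|\mathcal X|\le N$ cells.

The algorithm maintains a tidy solution $S^0$, with boxes $B^0_{js}$ and clusters $C^0_j$. Let $\mathcal E=\mathcal X\triangle[[S^0]]$ be its set of errors and let $M=|\mathcal E|\le|\mathcal X|$. For another solution $S$, let $\mathcal D(S)=[[S]]\triangle[[S^0]]$. Then
$$\operatorname{err}(S)=M+|\mathcal D(S)|-2\langle\mathcal E,\mathcal D(S)\rangle .\tag{1}$$
Each round minimizes (1) up to an additive $\varepsilon M/4$. The parameters are
$$\eta=\frac{\varepsilon}{12},\qquad\Gamma=k2^r(17h^2)^{2r},\qquad\delta=\frac{\eta}{8\Gamma},\qquad\gamma=\frac{\eta\delta}{22k}.$$

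**Algorithm 1.** Approximation scheme for $\mathrm{BCPC}_r$.

1. Let $S^0$ have all sides empty and all slices in the first cluster.
2. Compute $\mathcal E$ and $M$. If $M=0$, return $S^0$.
3. Approximate $\mathcal E/\sqrt M$ within $\delta$ in spectral norm by a sum of rank-1 tensors (Lemma 6).
4. Draw a pool of anchors (Lemma 7).
5. For every assignment of anchors from the pool to the $kr$ boxes, build a list of solutions (Lemma 9).
6. Replace $S^0$ by the solution of least error among $S^0$ and the lists, and make it tidy.
7. If $\operatorname{err}(S^0)>M/2$, return $S^0$. Otherwise go to line 2.

Sections 4.2–4.5 consider a single round, so $S^0$ is fixed and $M\ge1$.

### 4.2 The Difference of Two Solutions

Inclusion–exclusion writes $\mathcal D(S)$ as a signed sum of few boxes, but these boxes can be far larger than $\mathcal D(S)$. We need a bound on its nuclear norm in terms of its own size. We begin with a simpler family of tensors.

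**Lemma 2.** *If $\mathcal T=\sum_t\mathbf f_t\boxtimes\big(\boxtimes_{t'\ne t}\mathbf w_{t'}\big)$ for some vectors $\mathbf f_t,\mathbf w_t$, then $\|\mathcal T\|_*\le2\|\mathcal T\|$.*

*Proof.* If some $\mathbf w_t$ is zero, then $\mathcal T$ has rank at most 1 and the norms are equal. Otherwise we may rescale so that every $\mathbf w_t$ is a unit vector. Let $\mathbf g_t$ be the part of $\mathbf f_t$ orthogonal to $\mathbf w_t$. Then $\mathcal T=\alpha\,(\boxtimes_t\mathbf w_t)+\mathcal T'$ for a scalar $\alpha$, where $\mathcal T'$ is defined like $\mathcal T$ with $\mathbf g_t$ in place of $\mathbf f_t$. By orthogonality, $\|\mathcal T\|^2=|\alpha|^2+\tau^2$ with $\tau^2=\sum_t\|\mathbf g_t\|^2$.

If $\tau>0$, then $\mathcal T'/\tau$ is the average of $\bar\zeta\,\big(\boxtimes_t(\mathbf w_t+\zeta\mathbf g_t/\tau)\big)$ over the circle $|\zeta|=1$. Each of these rank-1 tensors has squared norm $\prod_t(1+\|\mathbf g_t\|^2/\tau^2)\le e$. Hence $\|\mathcal T\|_*\le|\alpha|+\sqrt e\,\tau\le\sqrt{1+e}\,\|\mathcal T\|$. ∎

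**Lemma 3.** *Let $B_1,\dots,B_R\subseteq\Omega$ be boxes, let $\emptyset\ne J\subseteq[R]$, and let $\mathcal A$ be the set of cells that lie in $B_s$ exactly for $s\in J$. With $h=\min\{d,R\}$,*
$$\|\mathcal A\|_*\le(17h^2)^R\sqrt{|\mathcal A|}.$$

*Proof.* Let $B=\bigcap_{s\in J}B_s$ and $U=[R]\setminus J$. We may assume that both are non-empty, as otherwise $\mathcal A$ is a box. For an index $i$ in the $t$th side of $B$, let $\kappa_t(i)$ be the set of $s\in U$ such that the $t$th side of $B_s$ omits $i$. A cell $x\in B$ lies in $\mathcal A$ if and only if $\bigcup_t\kappa_t(x_t)=U$.

*An integral formula.* Give the modes independent uniform times in $[0,1]$, and form the union of the sets $\kappa_t(x_t)$ in order of time. It passes through a chain $\emptyset=U_0\subsetneq U_1\subsetneq\dots\subsetneq U_\ell$ with $\ell\le h$, and $x\in\mathcal A$ exactly when $U_\ell=U$. At most $h^R$ such chains end in $U$. Fix one of them.

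The *level* of an index $i$ of mode $t$ is the least $a$ with $\kappa_t(i)\subseteq U_a$. The index is an *$a$-jump* if $U_{a-1}\cup\kappa_t(i)=U_a$, in which case its level is $a$. For $0=z_0<z_1<\dots<z_\ell<1$ and $x\in B$, put
$$\mathcal G_z(x)=\sum_{\substack{t_1,\dots,t_\ell\\\text{distinct}}}\ \prod_{a=1}^\ell\mathbf 1[x_{t_a}\text{ is an }a\text{-jump}]\prod_{t\notin\{t_1,\dots,t_\ell\}}\big(1-z_{\operatorname{level}(x_t)}\big),$$
and let $\mathcal G_z$ vanish outside $B$. The chain occurs with its $a$th step at mode $t_a$ and time $z_a$, for all $a$, exactly when each $x_{t_a}$ is an $a$-jump and every other mode $t$ comes after time $z_{\operatorname{level}(x_t)}$. So $\int\mathcal G_z(x)\,dz$ is the probability that $x$ produces this chain, and
$$\mathcal A=\sum_{\text{chains}}\int\mathcal G_z\,dz.\tag{2}$$

*The nuclear norm of $\mathcal G_z$.* Colour the modes by a uniformly random map $\chi\colon[d]\to[\ell]$. Let $\mathcal G_{z,\chi}$ be the part of the sum in which $\chi(t_a)=a$ for all $a$. Then $\mathcal G_z=\ell^\ell\,\mathbb E_\chi\mathcal G_{z,\chi}$, and $0\le\mathcal G_{z,\chi}\le\mathcal G_z$ cell by cell. Each $\mathcal G_{z,\chi}$ is zero or an outer product of $\ell$ tensors of the form in Lemma 2, one per colour. Therefore
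$$\|\mathcal G_z\|_*\le(2\ell)^\ell\|\mathcal G_z\|.\tag{3}$$

*The Frobenius norm of $\mathcal G_z$.* Let $x$ be uniform in $B$, so that its coordinates are independent. For $a\in[\ell]$, let $L_a$ count its coordinates of level $a$, let $Q_a\le L_a$ count its $a$-jumps, and put $\mu_a=\mathbb E L_a$. For a tuple $\mathbf t$ of $\ell$ distinct modes, let $F_{\mathbf t}$ be the event that $x_{t_a}$ is an $a$-jump for every $a$. Exactly $\prod_aQ_a$ of these events occur. Put $\pi=\sum_{\mathbf t}\Pr[F_{\mathbf t}]$.

Given $F_{\mathbf t}$, the number $L_a-1$ counts the level-$a$ coordinates outside $\mathbf t$. Its mean $\mu'_a$ satisfies $\mu'_a\le\mu_a$ and $\sum_a(\mu_a-\mu'_a)\le\ell$. Every $F_{\mathbf t}$ implies $x\in\mathcal A$, and $1/\prod_a y_a$ is a convex function of positive $y_1,\dots,y_\ell$. Jensen's inequality gives
$$\Pr[x\in\mathcal A]\ge\sum_{\mathbf t}\Pr[F_{\mathbf t}]\ \mathbb E\Big[\frac1{\prod_aL_a}\,\Big|\,F_{\mathbf t}\Big]\ge\frac{\pi}{\prod_a(1+\mu_a)}.\tag{4}$$

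Next, $\mathcal G_z(x)=\prod_aQ_a(1-z_a)^{L_a-1}$. Put $\theta_a=(1+\frac1{1+\mu_a})(1-z_a)$. Bernoulli's inequality gives $L\le(1+\mu)(1+\frac1{1+\mu})^{L-1}$ for integers $L\ge1$, and so
$$\mathcal G_z(x)^2\le\sum_{\mathbf t}\mathbf 1[F_{\mathbf t}]\prod_aL_a(1-z_a)^{L_a-1}\le\sum_{\mathbf t}\mathbf 1[F_{\mathbf t}]\prod_a(1+\mu_a)\,\theta_a^{L_a-1}.$$
By independence of the coordinates, $1+y\le e^y$, and $\theta_a-1\le\frac1{1+\mu_a}-z_a$,
$$\mathbb E\Big[\prod_a\theta_a^{L_a-1}\,\Big|\,F_{\mathbf t}\Big]\le\exp\Big(\sum_a\mu'_a(\theta_a-1)\Big)\le\exp\Big(2\ell-\sum_az_a\mu_a\Big).$$
We sum over $\mathbf t$, bound $\pi$ by (4), multiply by $|B|$, and take square roots. This yields
$$\|\mathcal G_z\|\le e^\ell\sqrt{|\mathcal A|}\,\prod_a(1+\mu_a)e^{-z_a\mu_a/2}.$$

For every $\mu\ge0$ we have $\int_0^1(1+\mu)e^{-z\mu/2}dz\le3$. By (3), each chain in (2) thus contributes nuclear norm at most $(6e\ell)^\ell\sqrt{|\mathcal A|}\le(17h)^R\sqrt{|\mathcal A|}$. Summing over the chains proves the lemma. ∎

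To apply the lemma, associate with each pair $\omega=(j,j')\in[k]^2$ the $2r$ boxes
$$B^0_{js}\times(C^0_j\cap C_{j'})\quad(s\in[r]),\qquad B_{j's}\times(C^0_j\cap C_{j'})\quad(s\in[r]),\tag{5}$$
numbered $1,\dots,2r$ in this order. For $\emptyset\ne J\subseteq[2r]$, the *stratum* $(\omega,J)$ is the set of cells that lie in exactly those boxes of (5) numbered by $J$. The set $\mathcal D(S)$ is the disjoint union of the strata for which $J$ is contained in one of the two halves of $[2r]$. There are at most $k^24^r$ strata, so Lemma 3 and the Cauchy–Schwarz inequality give
$$\|\mathcal D(S)\|_*\le\Gamma\sqrt{|\mathcal D(S)|}\qquad\text{for every solution }S.\tag{6}$$

### 4.3 Approximating the Errors by Rank-1 Tensors

By (6), a perturbation of $\mathcal E$ with small spectral norm has little effect on (1). We build such an approximation of $\mathcal E$ one rank-1 term at a time.

We first handle a tensor $\mathcal Z$, on a set $I$ of modes, that is already close to rank 1. The *sweep* of $\mathcal Z$ visits the modes of $I$ in order. At mode $t$, it unfolds the current tensor into a matrix $\mathbf G$ with $n_t$ rows, and seeks a unit vector $\mathbf v_t$ with
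$$\|(\mathbf I-\mathbf v_t\mathbf v_t^*)\mathbf G\|\le2\min_{\|\mathbf w\|=1}\|(\mathbf I-\mathbf w\mathbf w^*)\mathbf G\|.\tag{7}$$
It then continues with $\mathbf v_t^*\mathbf G$, which has one mode fewer. The output is $\boxtimes_{t\in I}\mathbf v_t$. Scaling $\mathcal Z$ does not affect condition (7).

**Lemma 4.** *(a) Suppose that $\mathcal Z=\mathcal U+\mathcal F$, where $\mathcal U$ is a unit rank-1 tensor and $\|\mathcal F\|\le1/10$. If (7) holds at every step, the output $\mathcal V$ satisfies $1-|\langle\mathcal U,\mathcal V\rangle|^2\le25\|\mathcal F\|^2$.*

*(b) Suppose that $\mathcal Z$ is given as a tensor with at most $M$ non-zeros plus $q$ rank-1 terms. The sweep can be run in time $(q+1)^{O(1)}N\log N$ so that each step violates (7) with probability at most $1/(4d)$.*

*Proof.* (a) Write $\mathcal U=\boxtimes_t\mathbf u_t$. On reaching mode $t$, the current tensor is $\alpha_t\,(\boxtimes_{t'\ge t}\mathbf u_{t'})+\mathbf F_t$. Here $\alpha_t=\prod_{t'<t}\mathbf v_{t'}^*\mathbf u_{t'}$, and $\mathbf F_t$ is the contracted and unfolded $\mathcal F$. Put $\beta_t=\|(\mathbf I-\mathbf v_t\mathbf v_t^*)\mathbf F_t\|$. Step $t$ lowers the squared norm of the second summand by $\beta_t^2$, so $\sum_t\beta_t^2\le\|\mathcal F\|^2$.

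Let $s_t=(1-|\mathbf v_t^*\mathbf u_t|^2)^{1/2}$, which is the operator norm of $\mathbf u_t\mathbf u_t^*-\mathbf v_t\mathbf v_t^*$. Taking $\mathbf w=\mathbf u_t$ in (7) gives
$$|\alpha_t|s_t\le\|(\mathbf I-\mathbf v_t\mathbf v_t^*)\mathbf G\|+\beta_t\le2\|(\mathbf I-\mathbf u_t\mathbf u_t^*)\mathbf F_t\|+\beta_t\le3\beta_t+s_t/5 .$$
So $s_t\le5\beta_t$ whenever $|\alpha_t|\ge4/5$. This condition holds at every step by induction, because $|\alpha_t|^2\ge1-\sum_{t'<t}s_{t'}^2\ge1-25\|\mathcal F\|^2\ge3/4$. Finally, $1-|\langle\mathcal U,\mathcal V\rangle|^2\le\sum_ts_t^2\le25\|\mathcal F\|^2$.

(b) If $\mathbf G=0$, any unit vector will do. Otherwise let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values, so that the minimum in (7) is $\tau=(\sum_{i\ge2}\sigma_i^2)^{1/2}$. Draw a standard complex Gaussian vector $\boldsymbol\xi$ and normalize $\mathbf G\mathbf G^*\boldsymbol\xi$ to a unit vector $\mathbf v$. Let $\phi$ be the angle between $\mathbf v$ and the first left singular vector. In the left singular basis,
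$$\|(\mathbf I-\mathbf v\mathbf v^*)\mathbf G\|^2\le\tau^2+\sigma_1^2\tan^2\phi\le\tau^2+\frac{\sum_{i\ge2}\sigma_i^2|\xi_i|^2}{|\xi_1|^2}.$$
As $\Pr[|\xi_1|^2<y]\le y$, the last fraction exceeds $3\tau^2$ with probability at most $1/3$. We make $O(\log N)$ trials and keep the one that maximizes $\mathbf v^*\mathbf G\mathbf G^*\mathbf v$.

Contraction preserves the form "at most $M$ non-zeros plus $q$ rank-1 terms". In one backward pass over the modes, we number the distinct suffixes of the non-zero cells. In the same pass we evaluate the suffix products of the rank-1 terms on those suffixes and compute their pairwise inner products. After that, multiplying by $\mathbf G\mathbf G^*$ at mode $t$ takes time $O((q+1)^2(M+n_t))$. The bound follows from $\sum_t(M+n_t)\le N$. ∎

A general tensor need not be close to rank 1. We reduce to that case by splitting the modes into random groups.

**Lemma 5.** *Let $\mathcal Y=\mathcal E/\sqrt M-\sum_{m=1}^qc_m\mathcal P_m$, with $q\le4/\delta^2$ given rank-1 terms and $\|\mathcal Y\|\le1$. In time $2^{\delta^{-O(1)}}N\log N$ we can find a unit rank-1 tensor $\mathcal V$ such that, if $\|\mathcal Y\|_{\rm sp}\ge\delta$, then $|\langle\mathcal Y,\mathcal V\rangle|\ge\delta/2$ with probability at least $1/4$.*

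*Proof.* Let $K=\lceil3000/\delta^4\rceil$, and assign the modes independently and uniformly to $K$ groups. For each non-empty group $I$, do the following.

1. Let $\mathbf E_I$ be the unfolding of $\mathcal E/\sqrt M$ whose rows are indexed by the modes in $I$. Draw $K^2$ independent uniform cells of $\mathcal E$ and take the columns of $\mathbf E_I$ that contain them.
2. Let $V_I$ be the span of these columns and of the outer products of the $I$-factors of $\mathcal P_1,\dots,\mathcal P_q$.
3. Using a grid in an orthonormal basis, list $K^{O(K^2)}$ points of $V_I$ such that each point in its unit ball is within $1/K$ of a listed point. Sweep every listed point.

Form all $K^{O(K^3)}$ outer products of one output per group, and return the one that maximizes $|\langle\mathcal Y,\mathcal V\rangle|$. Every listed point has the form required by Lemma 4(b), and an inner product with $\mathcal Y$ takes time $O((q+1)N)$. This gives the time bound.

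Now let $\mathcal U=\boxtimes_t\mathbf u_t$ be a unit rank-1 tensor with $\langle\mathcal Y,\mathcal U\rangle=\lambda=\|\mathcal Y\|_{\rm sp}\ge\delta$, and write $\mathcal U_I=\boxtimes_{t\in I}\mathbf u_t$. For $T\subseteq[d]$, obtain $\mathcal Y_T$ from $\mathcal Y$ by applying $\mathbf I-\mathbf u_t\mathbf u_t^*$ in the modes of $T$ and $\mathbf u_t\mathbf u_t^*$ in the others. These tensors are orthogonal and sum to $\mathcal Y$, and $\mathcal Y_\emptyset=\lambda\mathcal U$.

Let $\mathcal Z_I$ be the contraction of $\mathcal Y$ with $\mathbf u_t^*$ in all modes $t\notin I$. Then $\|\mathcal Z_I\|\le1$ and
$$\|\mathcal Z_I-\lambda\mathcal U_I\|^2=\sum_{\emptyset\ne T\subseteq I}\|\mathcal Y_T\|^2 .$$
By the maximality of $\mathcal U$, the vector $\mathcal Z_{\{t\}}$ is parallel to $\mathbf u_t$, so $\mathcal Y_{\{t\}}=0$. A set of two or more modes lies in a single group with probability at most $1/K$. Hence
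$$\mathbb E\sum_I\|\mathcal Z_I-\lambda\mathcal U_I\|^2\le1/K.$$

For a fixed grouping, $\mathcal Z_I$ equals $\mathbf E_I\mathbf w$ plus an element of $V_I$, where the unit vector $\mathbf w$ is the conjugate of $\boxtimes_{t\notin I}\mathbf u_t$. A draw selects column $\mathbf e_y$ of $\mathbf E_I$ with probability $\|\mathbf e_y\|^2$. The vector $w_y\mathbf e_y/\|\mathbf e_y\|^2$ then has mean $\mathbf E_I\mathbf w$ and expected squared norm at most 1. Averaging the $K^2$ draws shows that $\mathbb E\operatorname{dist}(\mathcal Z_I,V_I)^2\le1/K^2$.

By Markov's inequality, with probability at least $1/2$,
$$\sum_I\Big(\|\mathcal Z_I-\lambda\mathcal U_I\|^2+\operatorname{dist}(\mathcal Z_I,V_I)^2\Big)\le\frac4K .$$
In that case, let $\hat{\mathcal Z}_I$ be the listed point nearest to the projection of $\mathcal Z_I$ on $V_I$. These points satisfy
$$\sum_I\|\hat{\mathcal Z}_I/\lambda-\mathcal U_I\|^2\le\frac3{\lambda^2}\Big(\frac4K+\frac1K\Big)\le\frac{\delta^2}{200}.$$
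Their sweeps have $d$ steps in total, so with probability at least $3/4$ all steps satisfy (7). By Lemma 4(a), the product $\mathcal V$ of their outputs then has $1-|\langle\mathcal U,\mathcal V\rangle|^2\le\delta^2/8$. After multiplying $\mathcal V$ by a scalar of modulus 1, we get $\|\mathcal U-\mathcal V\|^2=2(1-|\langle\mathcal U,\mathcal V\rangle|)\le\delta^2/4$. Thus $|\langle\mathcal Y,\mathcal V\rangle|\ge\lambda-\delta/2\ge\delta/2$. ∎

**Lemma 6.** *In time $2^{\delta^{-O(1)}}N\log^2N$ we can find $q\le4/\delta^2$ unit rank-1 tensors $\mathcal P_m$ and coefficients with $\sum_m|c_m|\le2/\delta$ such that, with probability at least $1-N^{-3}$,*
$$\Big\|\mathcal E/\sqrt M-\sum_{m=1}^qc_m\mathcal P_m\Big\|_{\rm sp}\le\delta .$$

*Proof.* Start with $\mathcal Y=\mathcal E/\sqrt M$ and run Lemma 5 independently $O(\log(N/\delta))$ times. If some output $\mathcal P$ has $|c|\ge\delta/2$ for $c=\langle\mathcal Y,\mathcal P\rangle$, subtract $c\mathcal P$ from $\mathcal Y$ and repeat. Otherwise stop.

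Each subtraction lowers $\|\mathcal Y\|^2$ by $|c|^2$, so $\sum_m|c_m|^2\le1$. This gives $q\le4/\delta^2$ and $\sum_m|c_m|\le(2/\delta)\sum_m|c_m|^2\le2/\delta$. By a union bound over the steps, we stop while $\|\mathcal Y\|_{\rm sp}\ge\delta$ with probability at most $N^{-3}$. ∎

### 4.4 Anchoring the Boxes

Our dynamic program rounds numbers whenever it combines two sets of modes. The order can be nearly as large as $N$, so we cannot afford a rounding error for every mode. We show that a good solution can be predicted exactly in all but $O(kr\log N)$ modes.

An *anchor* for a box is either a cell $z\in[n_1]\times\dots\times[n_{d-1}]$ or a blank. It defines a *default side* in every mode $t<d$: this is $\{z_t\}$ for a cell and $\emptyset$ for a blank. Given anchors for all $kr$ boxes, a mode $t<d$ is *active* for a solution if some side in that mode differs from its default. Mode $d$ is always active.

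**Lemma 7.** *We can draw a pool of $O((kr/\eta)\log(krN))$ anchors such that the following holds with probability at least $1-N^{-3}$. There are a tidy solution $S$ with $\operatorname{err}(S)\le\mathrm{OPT}+\eta M$ and an assignment of anchors from the pool under which $S$ has at most $W=2kr\log N+1$ active modes.*

*Proof.* The pool contains the blank, one cell of each non-empty box of $S^0$, and the first $d-1$ coordinates of $\lceil(kr/\eta)\ln(krN^3)\rceil$ independent uniform cells of $\mathcal E$.

Fix a tidy optimal solution. A non-empty box of a tidy solution has at most $\log N$ sides that are not singletons. We treat each box $B=B_{js}$ of the optimal solution by the first of the following cases that applies.

1. *$B$ meets a box $B^0$ of $S^0$.* Use the cell $z\in B^0$ from the pool. In any mode where both boxes have singleton sides, both sides equal $\{z_t\}$. So $B$ differs from its default in at most $2\log N$ modes.
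2. *$B\times C_j$ contains at least $\eta M/(kr)$ cells of $\mathcal E$.* Except with probability $1/(krN^3)$, one of these cells was drawn. With that anchor, $B$ differs from its default in at most $\log N$ modes.
3. *Neither case applies.* Then $B\times C_j$ is disjoint from $[[S^0]]$, so all ones of $\mathcal X$ in it belong to $\mathcal E$. There are fewer than $\eta M/(kr)$ of them. Clear all sides of $B$ and use the blank.

Clearing boxes creates errors only at the ones counted in the third case. Their total number is at most $\eta M$. ∎

### 4.5 Building the List of Solutions

Fix the anchors and the tensors $\mathcal P_1,\dots,\mathcal P_q$. Arrange the indices of each mode as the leaves of a balanced binary tree, whose inner nodes we call *union nodes*. Join the $d$ roots by another balanced binary tree, whose inner nodes are *product nodes*. The whole tree has $O(N)$ nodes and height at most $H=2\lceil\log N\rceil$.

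Each node $\nu$ has a *domain*. At a leaf it consists of the index itself. At a union node it is the union of the children's domains, and at a product node it is their Cartesian product. Let $\mathcal P_{m,\nu}$ be the corresponding piece of $\mathcal P_m$, that is, a restriction of one factor or an outer product of whole factors.

A *partial solution* at $\nu$ chooses a row for every leaf below $\nu$. For each $\omega\in[k]^2$, label an index by the set of boxes in (5) whose side contains it. This subset of $[2r]$ is determined by $S^0$ and the row of the index. Label a tuple of indices by the intersection of their labels. The *signature* of the partial solution consists of the following numbers, for all $\omega$, all $J\neq\emptyset$, and all $m$:

- $a_{\omega J}$, the number of domain elements with label $J$;
- $b_{\omega Jm}$, the sum of $\mathcal P_{m,\nu}$ over those elements.

At the root, the elements with label $J$ form the stratum $(\omega,J)$.

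We suppress $\omega$ and $m$ from now on. At a union node, the signatures of the children add. At a product node,
$$a_J=\sum_{J_1\cap J_2=J}a^{(1)}_{J_1}a^{(2)}_{J_2},\qquad b_J=\sum_{J_1\cap J_2=J}b^{(1)}_{J_1}b^{(2)}_{J_2}.$$
Define $\|b\|_a^2=\sum_J|b_J|^2/a_J$, omitting terms with $a_J=0$. The Cauchy–Schwarz inequality in the form
$$\frac{|\sum_iy_i|^2}{\sum_ix_i}\le\sum_i\frac{|y_i|^2}{x_i}\qquad(x_i>0)\tag{8}$$
shows that every signature has $\|b\|_a\le\|\mathcal P_\nu\|$.

A partial solution with signature $(a',b')$ is *$\theta$-close* to one with signature $(a,b)$ if, for all values of the subscripts,
$$e^{-\theta}a_J\le a'_J\le e^\theta a_J\qquad\text{and}\qquad\|b'-b\|_a\le(e^\theta-1)\|\mathcal P_\nu\| .$$

Let $\rho=\gamma/(2HW)$. The *bucket* of a signature records which $a_J$ are zero and, for the others, the value $\lfloor(\ln a_J)/\rho\rfloor$. It also records which square of a grid of side $\rho2^{-r-1}$ contains the point $\beta_J=b_J/(\sqrt{a_J}\,\|\mathcal P_\nu\|)$ of the unit disc. If the denominator is zero, then $b_J=0$ and we set $\beta_J=0$.

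**Lemma 8.** *(a) Replace the partial solutions at the children of a node by $\theta_1$-close and $\theta_2$-close ones. The new combination is $\max\{\theta_1,\theta_2\}$-close to the old one at a union node, and $(\theta_1+\theta_2)$-close at a product node.*

*(b) If $S'$ is $\theta$-close to $S$ and $S''$ is in the same bucket as $S'$, then $S''$ is $(\theta+2\rho)$-close to $S$.*

*Proof.* The conditions on the counts $a_J$ are immediate in all cases.

(a) At a union node, (8) bounds $\|b'-b\|_a^2$ by the sum of the same quantities at the children, while the squared norms of the two pieces of $\mathcal P$ add up to $\|\mathcal P_\nu\|^2$.

At a product node, write $\Delta^{(i)}=b'^{(i)}-b^{(i)}$. The term of $b'-b$ indexed by $(J_1,J_2)$ is $\Delta^{(1)}_{J_1}b^{(2)}_{J_2}+b^{(1)}_{J_1}\Delta^{(2)}_{J_2}+\Delta^{(1)}_{J_1}\Delta^{(2)}_{J_2}$. With the weights $a^{(1)}_{J_1}a^{(2)}_{J_2}$, this array has norm at most
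$$\big[(e^{\theta_1}-1)+(e^{\theta_2}-1)+(e^{\theta_1}-1)(e^{\theta_2}-1)\big]\|\mathcal P_\nu\|=(e^{\theta_1+\theta_2}-1)\|\mathcal P_\nu\| .$$
By (8), merging the terms with equal $J_1\cap J_2$ does not increase the norm.

(b) We have $\|\beta''-\beta'\|\le\rho$ and $\|\beta''\|\le1$. Therefore
$$\|b''-b'\|_{a'}\le\big((e^{\rho/2}-1)\|\beta''\|+\|\beta''-\beta'\|\big)\|\mathcal P_\nu\|\le2\rho\|\mathcal P_\nu\| .$$
Since $\|\cdot\|_a\le e^{\theta/2}\|\cdot\|_{a'}$, it follows that $\|b''-b\|_a\le(2\rho e^{\theta/2}+e^\theta-1)\|\mathcal P_\nu\|\le(e^{\theta+2\rho}-1)\|\mathcal P_\nu\|$. ∎

**Lemma 9.** *Let $\Lambda=(2^r\rho^{-1}\log N)^{k^24^r(q+1)}$. In time $N\Lambda^{O(1)}$ we can list $\Lambda^{O(1)}$ solutions, with their exact errors, so that for every tidy solution $S$ with at most $W$ active modes, some listed solution is $\gamma$-close to $S$.*

*Proof.* We build a list at every node, starting from the leaves. A leaf lists all possible rows, of which there are at most $2^{kr}$. An inner node forms all combinations of the entries of its children. It discards those with some $a_J>3N^2$ and keeps one from each remaining bucket. A node with no leaves in mode $d$ also keeps the partial solution given by the default sides. Each entry is stored as two pointers together with its exact signature.

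There are $\Lambda^{O(1)}$ buckets, so this takes time $N\Lambda^{O(1)}$. For each solution $S'$ at the root, the signature gives $|\mathcal D(S')|$, and a pass over $\mathcal E$ gives $\langle\mathcal E,\mathcal D(S')\rangle$ in time $O(krN)$. Equation (1) then gives the error.

Fix $S$ as in the statement. At every node, its counts satisfy $a_J\le N^2$. This is clear inside a single mode. At a product node, the elements with label $J\ne\emptyset$ lie in a product of sides of one box in (5). As $S$ and $S^0$ are tidy, the modes before $d$ contribute a factor of at most $N$, and so does mode $d$.

We claim that a node of height $\ell$ whose leaves meet $w$ active modes lists a partial solution that is $2\rho\ell w$-close to the restriction of $S$. At a leaf, and at any node with $w=0$, the restriction itself is listed. Otherwise, induction and Lemma 8(a) give a combination that is $2\rho(\ell-1)w$-close. Since $2\rho HW=\gamma\le1$, its counts are at most $eN^2$, so it is not discarded. By Lemma 8(b) and $w\ge1$, the entry kept from its bucket is $2\rho\ell w$-close. The claim at the root proves the lemma. ∎

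### 4.6 Proof of Theorem 1

Consider a round in which Lemmas 6 and 7 succeed. Let $S$ be the solution from Lemma 7. For the corresponding anchors, Lemma 9 lists a solution $S'$ that is $\gamma$-close to $S$. Write $\mathcal D=\mathcal D(S)$ and $\mathcal D'=\mathcal D(S')$.

As $\mathrm{OPT}\le M$, we have $|\mathcal D|\le M+\operatorname{err}(S)\le3M$. The sets $\mathcal D$ and $\mathcal D'$ are unions of the strata with the same subscripts, and $e^\gamma-1\le2\gamma$. Hence $|\mathcal D'|-|\mathcal D|\le6\gamma M$, and in particular $|\mathcal D'|\le4M$. By the Cauchy–Schwarz inequality, for every $m$,
$$|\langle\mathcal P_m,\mathcal D'-\mathcal D\rangle|\le\Big(\sum_\omega\|b'-b\|_a^2\Big)^{1/2}\sqrt{|\mathcal D|}\le4k\gamma\sqrt M .$$
Also, (6) gives $\|\mathcal D'-\mathcal D\|_*\le4\Gamma\sqrt M$. Splitting $\mathcal E$ as in Lemma 6, we obtain
$$|\langle\mathcal E,\mathcal D'-\mathcal D\rangle|\le\Big(\frac{8k\gamma}\delta+4\delta\Gamma\Big)M .$$
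By (1) and the choice of parameters,
$$\operatorname{err}(S')-\operatorname{err}(S)\le\Big(6\gamma+\frac{16k\gamma}\delta+8\delta\Gamma\Big)M\le2\eta M .$$
The error $M'$ at the end of the round therefore satisfies
$$M'\le\mathrm{OPT}+3\eta M=\mathrm{OPT}+\varepsilon M/4 .$$

Every round but the last at least halves the error, so there are at most $\log|\mathcal X|+1\le\log N$ rounds. They all succeed with probability at least $1-2N^{-3}\log N\ge1-1/N$. A solution returned in line 2 is optimal. If the algorithm returns in line 7, then $M<2M'$, so $M'\le\mathrm{OPT}+\varepsilon M'/2$ and
$$M'\le\frac{\mathrm{OPT}}{1-\varepsilon/2}\le(1+\varepsilon)\,\mathrm{OPT}.$$

It remains to bound the time. Each set $B^0_{js}\times C^0_j$ has at most $2|\mathcal X|$ cells, so we can compute $\mathcal E$ by sorting data of total length $O(krN)$. Line 3 takes time $2^{\delta^{-O(1)}}N\log^2N$. Line 5 runs Lemma 9 for $((kr/\eta)\log N)^{O(kr)}$ assignments of anchors. The numbers $1/\delta$, $q$, and $1/(\rho\log^2N)$ are all at most $(kh^r/\varepsilon)^{O(1)}$. As $\log N\ge2$, the total is $O(N(\log N)^g)$ with $g=(kh^r/\varepsilon)^{O(1)}$. ∎

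### 4.7 Boolean Tucker3 Decompositions and BTC

A Boolean Tucker3 decomposition of a 3-way tensor has a binary $k_1$-by-$k_2$-by-$k_3$ core and binary factor matrices $\mathbf A$, $\mathbf B$, and $\mathbf C$. It represents the union of the boxes $\mathbf a_{i_1}\boxtimes\mathbf b_{i_2}\boxtimes\mathbf c_{i_3}$ over the ones $(i_1,i_2,i_3)$ of the core. The general Boolean tensor clustering (BTC) problem of Metzler and Miettinen (2015) also requires $\mathbf C$ to be a cluster assignment matrix.

**Corollary 10.** *The least error of a Boolean Tucker3 decomposition, and that of BTC, can be approximated within $1+\varepsilon$ with probability at least $1-1/N$ in time $O(N(\log N)^g)$, where $g=(2^{k_1k_2k_3}/\varepsilon)^{O(1)}$.*

*Proof.* Try every non-zero core and return the best result. For a core with $r$ ones, regard the input as the only slice of a 4-way tensor and run Algorithm 1 with $k=1$, starting from $\mathbf A=0$. A leaf now lists only the permitted rows of its factor matrix. Each such row determines which of the $r$ sides contain the index.

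We omit the tidying, the anchors, and the defaults, and declare all $W=4$ modes active. Every count $a_J$ is at most $N^3$, so we raise the discarding threshold to $3N^3$. The proofs of Lemma 9 and Theorem 1 then apply with $S$ an optimal solution for the given core. ∎

## 5 Related Work

Kleinberg et al. (2004) introduced hypercube segmentation, the maximum-similarity clustering of binary vectors, and Alon and Sudakov (1999) gave a PTAS for it with a fixed number of clusters. The rank-1 algorithms of Metzler and Miettinen (2015) adapt these methods. The Boolean tensor factorization algorithms of Miettinen (2011) and Erdős and Miettinen (2013) are heuristics. Jegelka et al. (2009) approximate tensor co-clustering within a factor that grows with the order.

The closest results to ours are the approximation schemes of Ban et al. (2019) and Fomin et al. (2020) for the error of low-rank binary matrix approximation. The latter takes time $2^{2^{O(r)}\varepsilon^{-2}\log^2(1/\varepsilon)}nm$ on an $n$-by-$m$ matrix, and it remains faster than our algorithm on dense matrices. Theorem 1 extends this guarantee, for Boolean rank, to tensors of unbounded order. It also replaces the number of cells by the sparse input size, up to logarithmic factors. Bringmann et al. (2017) achieved near-linear time on sparse matrices for rank 1, with ratio $1+O(\mathrm{OPT}/|\mathcal X|)$. Velingker et al. (2023) gave a scheme that is singly exponential in the rank when the factors are multiplied over the integers.

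The binary rank-1 problem is NP-hard (Dan et al., 2018; Gillis and Vavasis, 2018), so time polynomial in $1/\varepsilon$ is unlikely. Any multiplicative approximation also decides whether $\mathrm{OPT}=0$. Chandran et al. (2016) showed, under the exponential time hypothesis, that whether a matrix has Boolean rank at most $r$ cannot be decided in time $2^{2^{o(r)}}N^{O(1)}$. Under the randomized form of that hypothesis, a doubly exponential dependence on $r$ is thus necessary.

For continuous factors, Song et al. (2019) gave relative-error tensor approximations. Bakshi et al. (2025) find a near-optimal product state on $d$ qubits in time $d^{\operatorname{poly}(1/\varepsilon)}$. Bernasconi and Malavolta (2026) obtain constant additive error for multilinear optimization over convex sets, in time $n^{O(d)}$ for $d$ modes of length $n$. These results do not give relative error with Boolean factors.

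Several of our tools have earlier sources.

- The greedy decomposition in Lemma 6 follows Frieze and Kannan (1999) and its tensor version by Fernandez de la Vega et al. (2005).
- Lemma 5 uses the column sampling of Frieze et al. (2004) and a random grouping of coordinates, as in junta testing (Fischer et al., 2004). Expanding around a best rank-1 tensor, where the first-order terms vanish, is also central to Bakshi et al. (2025).
- The sweep is the rank-1 case of the sequentially truncated HOSVD (Vannieuwenhoven et al., 2012), run with a randomized power step (Halko et al., 2011).
- The colouring in Lemma 3 is colour coding (Alon et al., 1995), and trimming the states of a dynamic program goes back to Ibarra and Kim (1975).
- Anderson et al. (2026) turn additive error into relative error by searching near an earlier solution, in the setting of entrywise matrix approximation.

## 6 Conclusions and Future Work

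We have shown that, for any fixed number of clusters and any fixed rank, the error of Boolean CP clustering and Boolean CP decomposition can be approximated arbitrarily well in time nearly linear in the sparse input, at every order. The result also quantifies the benefit of partitioning a mode. Components that are separated by the clustering cost singly exponential time, whereas overlapping components require doubly exponential time under the randomized exponential time hypothesis.

The exponents in our bounds are large, and we do not claim that the algorithm is practical. It remains open whether the logarithmic factors can be removed, and whether $(2r)^r$ can be lowered to $2^{O(r)}$ for unbounded order. The latter would follow from improving the constant in Lemma 3 to $2^{O(R)}$.
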